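# A Lifetime Privacy Budget for No-Regret Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracker that records what a firm displays to a returning visitor can infer that visitor's preferences. We ask how large a privacy budget the firm needs to learn these preferences, when one pure differential privacy guarantee must cover all $T$ visits and any two reward histories. Rewards lie in $[0,1]$ and may change arbitrarily over time, but they are fixed in advance and hidden from the tracker. With $K$ arms, the smallest budget compatible with regret $\rho T$ is
$$\Theta\big(\log K\,\log^3(1/\rho)+\log^2K\,\log(1/\rho)\big).$$
This holds for all sufficiently small $\rho$, once $T\gtrsim\rho^{-2}\log K$ under full feedback or $T\gtrsim\rho^{-3}K\log K$ under bandit feedback. The budgets implied by earlier private or rarely switching algorithms are polynomial in $1/\rho$. Under bandit feedback with $T\ge K$, improving on the $K^{1/3}T^{2/3}$ regret rate of uniform exploration requires a budget of order $K$, while a budget of $O(K\log^6T)$ gives regret $O(\sqrt{KT\log T})$. With two arms, a budget $\Gamma\le1$ and large $T$, the share of the gain from personalization that a firm can guarantee is $\Theta(\Gamma/\log^{3/2}T)$, up to a learning term of order $\sqrt T$.

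## 1. Introduction

Many of the consumers in a firm's experiments come back. Each visit gives the firm another observation, and it gives a third-party tracker another display from which to infer what the firm has learned. Ponte and Ferecatu (2026) limit such inference with a privacy budget on displayed outputs. In their framework, the firm knows each visitor's segment, a visitor enters each experiment once, and the risks of separate exposures add up. This leaves open what a long relationship with one consumer must cost.

To see the difficulty, consider Noor, who opens a news site every morning. The site leads with one of $K$ topics and learns from her reading which one to choose. If her interests were stable, the site could explore, settle on a topic, and reveal little beyond that choice. When her interests drift, it must keep revising the choice, and the tracker sees the revisions. A learner with regret $\rho$ per visit must be prepared to change its display on the order of $1/\rho$ times (Altschuler and Talwar 2018). One would expect the privacy budget to grow at least as fast. We show that, for fixed $K$, it grows only as $\log^3(1/\rho)$.

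We make three contributions. In all three, rewards are bounded and do not react to past displays, and the tracker observes displays only.

First, we determine the smallest lifetime budget for a small regret target, up to absolute constants, for every number of arms and all sufficiently long horizons (Theorem 1). In particular, a budget polylogarithmic in $K$ and $T$ suffices for the optimal full-feedback regret $O(\sqrt{T\log K})$. The lower bound also holds for mutual information, so it quantifies how much any no-regret learner must reveal through its actions.

Second, we price adaptive exploration (Theorem 2). The $\varepsilon$-greedy policy of Ponte and Ferecatu has a regret bound of order $K^{1/3}T^{2/3}$, up to logarithms, which is suboptimal without privacy. For a returning visitor and $T\ge K$, this rate is unavoidable at every budget below $(K-1)/128$. Square-root regret becomes attainable at budget $O(K\log^6T)$.

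Third, we treat two-arm experiments with budgets of at most one (Theorem 3). Over long horizons, a firm that must learn as it goes loses a factor of order $\log^{3/2}T$ relative to a firm that knows the visitor's future.

Section 2 discusses earlier work, and Section 3 defines the budget. Sections 4–6 present the results, and Section 7 concludes. The appendices contain all proofs.

## 2. Privacy protection and learning over repeated visits

### 2.1. Learning with few switches

Kalai and Vempala (2005) and Geulen et al. (2010) obtain low regret while rarely changing arms. Altschuler and Talwar (2018) show that about $\rho^{-1}\log K$ switches are necessary and sufficient for regret $\rho T$ under full feedback. Such a policy reveals only the dates and destinations of its switches, but counting these gives a budget at least linear in $1/\rho$. Our policies switch often, and almost all of their switches are noise.

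### 2.2. The private online learning literature

Most of this literature protects the rewards of a single round (Dwork et al. 2010, Agarwal and Singh 2017, Asi et al. 2023, 2024, Li and Ye 2026). At per-round privacy level $\xi$, Agarwal and Singh obtain regret $O(\sqrt{T\log K}+K\log K\log^2T/\xi)$ under full feedback. Asi et al. (2025) obtain $O(\sqrt{KT/\xi})$ for bandits with $\xi\le1$. Group privacy turns such guarantees into a lifetime budget $T\xi$, which must be at least of order $1/\rho$ for these bounds to give regret $\rho T$.

Other work treats repeated contributions when the goal is to learn about a population. Riyazat and Ukwatta (2026) clip each user's contribution to a bandit. Ohrimenko et al. (2022), building on Bun et al. (2018), correlate randomized responses to track frequencies when each user's value changes rarely. In our problem there is no population to average over, and changes are unrestricted. We know of no earlier lifetime budget for it that is subpolynomial in $1/\rho$.

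### 2.3. Techniques that we build on

We add Gaussian noise along the binary tree of Dwork et al. (2010) and Chan et al. (2011), indexed as in Dekel et al. (2014). Theorem 1 uses exponential weights (Freund and Schapire 1997), the standard exponential-clock method of correlated sampling, and the blockwise exploration of Awerbuch and Kleinberg (2008). Refreshing the randomness to make switch counts concentrate follows Altschuler and Talwar (2018). Lemma 1 is a sequential relative of the conversion from approximate to pure local privacy in Bun et al. (2018).

Theorem 2 uses the log-barrier (Foster et al. 2016). It extracts negative regret from changes in the learning rate, an idea that also appears in Agarwal et al. (2017). The shrinking sets of good arms in Appendix C.3 are a standard construction, used recently in *A Few Experts Suffice* (2026). The change of measure in Appendix D.1 follows Auer et al. (2002).

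The new steps are to make a learner's surplus pay for its leakage, and to bound the attainable surplus by Hilbert's inequality.

## 3. Quantifying the lifetime privacy risk of displayed outputs

### 3.1. Experimentation with a returning visitor

A visitor makes visits $t=0,\dots,T-1$, and the firm has $K\ge2$ arms. The visitor's *history* $r=(r_t)_t$ is an arbitrary sequence of reward vectors in $[0,1]^K$, fixed in advance. At visit $t$, the firm displays an arm $a_t$, chosen from past feedback and private randomness. It then observes $r_t(a_t)$ under *bandit feedback*, or all of $r_t$ under *full feedback*. Its regret is
$$R(r)=\max_i\sum_t r_t(i)-\mathbb E\sum_t r_t(a_t).$$
We say that a policy has regret at most $R$ if $R(r)\le R$ for every $r$. Logarithms are natural unless a base is shown, and all implicit constants are absolute.

### 3.2. A lifetime privacy budget $\Gamma$

Let $P_r$ be the distribution of the display sequence $a=(a_0,\dots,a_{T-1})$. A policy is *$\Gamma$-private* if
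$$P_r(a)\le e^{\Gamma}P_{r'}(a)\qquad\text{for all }a\text{ and all histories }r,r'.\tag{1}$$
The two histories may differ at every visit.

A consumer segment can be any distribution over histories. Averaging (1) shows that the full record of displays changes the tracker's odds between two segments by a factor of at most $e^\Gamma$. This is the belief guarantee of Ponte and Ferecatu (2026), applied to the whole relationship.

Restricting rewards to binary clicks would not change the problem. A policy for binary rewards can be run on independently rounded rewards, with the same budget and no larger regret bound.

## 4. The trade-off between the lifetime budget and regret

### 4.1. The optimal budget

Let $\Gamma^*(T,K,\rho)$ be the infimum of the budgets of policies with regret at most $\rho T$.

**Theorem 1.** *There are absolute constants $\rho_0,C>0$ with the following property. Let $K\ge2$ and $0<\rho\le\rho_0$. Suppose that $T\ge C\rho^{-2}\log K$ under full feedback, or that $T\ge C\rho^{-3}K\log K$ under bandit feedback. Then*
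$$\Gamma^*(T,K,\rho)=\Theta\Big(\log K\,\log^3\frac1\rho+\log^2K\,\log\frac1\rho\Big).$$

Appendices B and C give the proof. The order of the budget does not depend on $T$. For fixed $K$, a large budget $\Gamma$ and a sufficiently long horizon, the best regret per visit is therefore $\exp(-\Theta(\Gamma^{1/3}))$, with constants depending on $K$.

Taking the smallest admissible $\rho$ shows that a budget of $O(\log K\log^3T+\log^2K\log T)$ suffices for regret $O(\sqrt{T\log K})$ under full feedback. The same budget gives regret $O((K\log K)^{1/3}T^{2/3})$ under bandit feedback. If that $\rho$ exceeds $\rho_0$, every policy meets these regret bounds.

### 4.2. A strategy for spending the budget

The firm divides time into windows. In each window it holds an incumbent arm and at most one challenger, and it chooses between them with a coin. The coin leans toward the challenger when the challenger has recently done well, as measured on all dyadic time scales.

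One quadratic measure of movement in the rewards controls both what this coin earns and what it reveals. A visitor whose preferences force many revisions thus also gives the firm a surplus over the best fixed arm. After $O(\log K)$ windows, the surplus is large enough for the firm to double the size of the movements that it ignores.

There are $O(\log(1/\rho))$ doublings. A window costs $O(\log^2(1/\rho)+\log K)$, for the coin and the identities of the arms. Multiplying the three factors gives the upper bound.

### 4.3. Why no strategy spends less

Suppose that a shock to the visitor's taste still has an effect of size about $1/s$ after $s$ periods. Over $n$ periods, its total effect is about $\log n$. The firm can react to a shock only after it occurs, and Hilbert's inequality shows that weakly informative reactions miss this logarithmic factor. Recovering it costs information of order $\log^2n$, where $n$ is a power of $1/\rho$. Repeating the construction for $\log K$ features and $\log(1/\rho)$ magnitudes gives the first term.

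The second term is the cost of repeatedly naming a member of a shrinking set of good arms.

## 5. The privacy cost of adaptive exploration

The bandit policy of Theorem 1 explores uniformly, which reveals nothing. Faster learning requires the firm to stop exploring the arms that the visitor dislikes, and the tracker can see which arms those are.

**Theorem 2.** *Consider bandit feedback with $T\ge K\ge2$.*

*(a) Every $\Gamma$-private policy with $\Gamma<(K-1)/128$ has regret at least $K^{1/3}T^{2/3}/70$ on some history.*

*(b) Some $O(K\log^6T)$-private policy has regret $O(\sqrt{KT\log T})$.*

Appendix D gives the proof. Suppose that the budget exceeds a sufficiently large multiple of $\log K\log^3T$ but is below $(K-1)/128$, which is possible for large catalogs. Theorems 1 and 2 then show that the minimax regret is $K^{1/3}T^{2/3}$ up to a factor $O((\log K)^{1/3})$. Throughout this range, additional budget buys almost nothing.

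## 6. Two-arm experiments under small budgets

A budget $\Gamma\le1$ rules out vanishing regret, so we instead measure the gain over random assignment. For $K=2$, let
$$G(r)=\mathbb E\sum_t r_t(a_t)-\sum_t\frac{r_t(1)+r_t(2)}2,\qquad G^*(r)=\frac12\Big|\sum_t\big(r_t(1)-r_t(2)\big)\Big|.$$
These are the gains of the policy and of the best fixed arm. A policy *secures the share* $\alpha\ge0$ if
$$G(r)\ge\alpha\big(G^*(r)-32\sqrt T\big)\qquad\text{for every }r.$$
A firm that knew $r$ in advance could secure $\tanh(\Gamma/2)$ by applying randomized response once to the best arm.

**Theorem 3.** *Let $K=2$ and $0<\Gamma\le1$, and let $T$ exceed an absolute constant. Some $\Gamma$-private policy with bandit feedback secures a share $\Omega(\Gamma/\log^{3/2}T)$. Every share secured by a $\Gamma$-private policy is $O(\Gamma/\log^{3/2}T)$, even with full feedback.*

Appendix E gives the proof. By comparison, applying randomized response with budget $\Gamma/T$ at each visit yields a share of order at most $\Gamma/T$.

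## 7. Discussion

Adding up privacy risk across impressions greatly overstates the budget that a long relationship requires. Once the horizon is long enough, the required budget is set by the performance target and the number of arms, and it is polylogarithmic in both. The expensive activity is exploration tailored to the visitor, which costs a budget of order $K$.

### 7.1. Limitations and future research

First, we protect displays only. A tracker that also sees clicks learns more. The regret bounds also assume that preferences do not react to displays.

Second, our constants are large and have not been optimized. Theorems 1 and 2 identify growth rates, and their budgets are too large to give tight numerical bounds on a tracker's beliefs. Theorem 3 covers small budgets, but only for two arms.

Third, Lemma 1 evaluates the probabilities of display sequences, so we do not claim that the policies of Theorems 1 and 2 are computationally efficient. Finally, a factor $\log^6T$ separates the two budgets in Theorem 2.

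## Appendix A. Tools

Throughout this appendix, the horizon is $n\ge2$ and $L=\lceil\log_2n\rceil$.

### A.1. From domination to a pure budget

For $\Lambda\ge0$, call a policy *$\Lambda$-dominated* if there is a distribution $Q$ on display sequences such that
$$P_r(E)\le e^\Lambda Q(E)+2/n\qquad\text{for all }r\text{ and all events }E.$$

**Lemma 1.** *A $\Lambda$-dominated policy can be turned into a $(\Lambda+\log(2n(n+2)))$-private policy that uses the same feedback and whose regret is larger by at most $5$.*

*Proof.* Put $\lambda=2e^\Lambda$. The probability $P_r(a_{\le t})$ depends on $r$ only through the feedback generated by $a_{<t}$, so the firm can evaluate it.

With probability $1/n$, display a sample from $Q$. Otherwise, follow the given policy as long as the proposed prefix satisfies $P_r(a_{\le t})\le\lambda Q(a_{\le t})$. At the first violation, discard the proposed arm and draw all remaining displays from $Q(\cdot\mid a_{<t})$.

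Let $E$ be the set of sequences that have a violating prefix. Summing over minimal violating prefixes gives $P_r(E)\ge\lambda Q(E)$. Hence $P_r(E)\le P_r(E)/2+2/n$, so $P_r(E)\le4/n$. The new policy departs from the old one with probability at most $5/n$, which costs regret at most $5$.

The new probability of a sequence $a$ is at least $Q(a)/n$. The sequence can arise from the initial sample, from a run without violation, or from a first violation at one of $n$ visits. Each case contributes at most $\lambda Q(a)$. The ratio between any two histories is therefore at most $n(n+2)\lambda$. ∎

**Lemma 2.** *Suppose that a procedure successively draws $Z_t\sim N(\mu_t,\nu^2I)$, where $\mu_t$ is determined by its earlier state and $\sum_t\|\mu_t\|^2/\nu^2\le M$ always. Let $P$ be its law. Let $P^0$ be its law when every $Z_t$ is drawn from $N(0,\nu^2I)$ and all other steps are unchanged. Then $P(E)\le ne^MP^0(E)+1/n$ for every event $E$.*

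*Proof.* Let $W=dP/dP^0$. Under $P$, the variable $W\exp(-\sum_t\|\mu_t\|^2/\nu^2)$ is the final value of a Gaussian exponential martingale with mean one. Thus $\mathbb E_PW\le e^M$, and Markov's inequality gives $P(W>ne^M)\le1/n$. ∎

### A.2. The binary tree and the momentum rule

The *blocks of level* $\ell\in\{0,\dots,L\}$ are the integer intervals $[k2^\ell,(k+1)2^\ell)$ inside $[0,2^L)$. Let $t_\ell$ be the first element of the level-$\ell$ block that contains $t$. For a sequence $g$, write $g(B)=\sum_{t\in B}g_t$.

For $1\le t<2^L$, let $2^{v(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{v(t)}$. The *chain* of $t$ consists of the nonzero terms of $t,t^-,(t^-)^-,\dots$. It has $k_t\le L$ elements. The intervals $[t^-,t)$ are distinct blocks of levels below $L$, so each integer lies in at most $L$ of them. We call $(t^-,t)$ an *edge*, and define the *roughness* of a sequence by
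$$\mathcal R(b)=\sum_{t=1}^{n-1}\|b_t-b_{t^-}\|^2.$$

A *spell* is an interval $\sigma$ of visits, together with numbers $g_t\in[-1,1]$ that vanish outside $\sigma$. Put $\omega_\ell=1/(2L)$ for $\ell<L$ and $\omega_L=1/2$, so that $\sum_\ell\omega_\ell=1$. The *momentum* and the *energy* of the spell are
$$z_t=\sum_{\ell=0}^L\omega_\ell\,g([t_\ell,t)),\qquad H_t=\sum_{\ell=0}^L\omega_\ell\sum_{B\text{ of level }\ell}g(B\cap[0,t])^2.$$
Note that $z_t$ is known before visit $t$ and that $z_0=0$. Let $H$ be the energy at the last visit of the spell, and let $S=g(\sigma)$.

**Lemma 3.** *Let $D\ge1$, and suppose that $H_t<D^2$ at every visit of $\sigma$ except possibly the last. Then:*

*(i) $|z_t|\le D$ on $\sigma$, $H\le4D^2$, and $S^2\le2H$.*

*(ii) $\sum_{t\in\sigma}z_tg_t\ge(H-|\sigma|)/2$.*

*(iii) The sequence $b_t=z_t\mathbf 1\{t\in\sigma\}/(4D)$ has roughness at most $L$. A sum of at most $m$ such sequences, on disjoint spells and possibly with different $D$, has roughness at most $2mL$.*

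*Proof.* Put $H_{-1}=0$. Jensen's inequality gives $z_t^2\le H_{t-1}$, and expanding the squares gives
$$H_t-H_{t-1}=2z_tg_t+g_t^2.$$
Summing this identity proves (ii). The two facts also give $|z_t|\le D$ on $\sigma$ and $H\le(D+1)^2\le4D^2$. The level-$L$ term of $H$ is $S^2/2$, which completes (i).

For (iii), compare $z_t$ with $z_{t^-}$ level by level. If $\ell\le v(t)$, both terms vanish. If $\ell>v(t)$, the two visits share a block, and the two sums differ by $g([t^-,t))$. Hence
$$\sum_t(z_t-z_{t^-})^2\le\sum_tg([t^-,t))^2\le2LH\le8LD^2.$$
Edges with both ends in $\sigma$ thus contribute at most $L/2$ to $\mathcal R(b)$. At most $2L$ edges have exactly one end in $\sigma$, and each contributes at most $1/16$. For a sum over disjoint spells, at most two summands affect any edge, and $(x+y)^2\le2x^2+2y^2$. ∎

## Appendix B. The upper bound in Theorem 1

**Proposition 1.** *Under full feedback with horizon $n\ge2\log K$, there is a $\Lambda$-dominated policy with regret at most $65\sqrt{n\log K}$, where*
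$$\Lambda=O\Big(\log\frac n{\log K}\cdot\log K\cdot\big(\log^2n+\log K\big)\Big).$$

Sections B.1–B.4 prove the proposition, and Section B.5 deduces the upper bound.

### B.1. The planner

The planner is a deterministic function of past rewards. It divides time into *epochs* $j=0,1,\dots$, and each epoch into *windows*. Epoch $j$ uses
$$D=2^jD_0,\qquad D_0=\sqrt{n/\log K},\qquad\eta=1/(64D),$$
and begins with weight $1/K$ on every arm.

At the start of a window, the weights are normalized to sum to one and every arm begins a spell. A spell $\sigma$ has an arm $i(\sigma)$ and a fixed weight $w_\sigma$, which is the arm's current weight. Let $p_t$ be the distribution proportional to the weights at visit $t$. While $\sigma$ is live, set
$$g_{\sigma,t}=r_t(i(\sigma))-\langle p_t,r_t\rangle,\qquad\text{so that}\qquad\sum_{\sigma\text{ live}}w_\sigma g_{\sigma,t}=0.\tag{2}$$

A spell *matures* when its energy first reaches $D^2$. After each visit, the planner proceeds as follows.

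1. If the spells that have matured in this window have total weight at least $1/2$, the window *closes* and all live spells end.
2. Otherwise, only the newly matured spells end. Their arms begin new spells at the next visit.
3. Whenever a spell $\sigma$ ends, its arm's weight is multiplied by $e^{\eta S_\sigma}$.

An epoch is *complete*, and the next one begins, after $N=\lceil12480\log K\rceil$ closed windows. All spells end at the final visit.

Lemma 3 applies to every spell and gives $|\eta S_\sigma|<1/20$. Before the last visit of a window, the matured weight is below $1/2$. Two facts follow:

- **(W1)** The spells of a window have total weight at most $2$.
- **(W2)** The spells that last for the whole window have total weight at least $1/2$.

### B.2. The displays

The following three ingredients use independent sources of randomness.

*Incumbent.* Each spell receives an independent exponential clock of rate $w_\sigma$. The incumbent $I_t$ is the arm of the live spell with the smallest clock. Thus $I_t\sim p_t$.

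*Challenger.* In each window, at most one spell is selected, and $\sigma$ is selected with probability $w_\sigma/2$. By (W1), this can be done online: draw a uniform point in $[0,2]$, and give each new spell the next unused interval of length $w_\sigma$. While the selected spell is live, put $J_t=i(\sigma)$ and $b_t=z_{\sigma,t}/(4D)$. At other visits, put $J_t=\varnothing$ and $b_t=0$.

*Coin.* Let $\Phi$ be the standard normal distribution function and $\theta_t=\Phi^{-1}(1/2+b_t)$, so that $\theta_0=0$. For $t\ge1$, draw
$$Z_t\sim N(\theta_t-\theta_{t^-},1/L).$$
Let $Y_t$ be the sum of the $Z$'s over the chain of $t$, plus independent $N(0,1-k_t/L)$ noise. Given the clocks and selections, $Y_t\sim N(\theta_t,1)$, so $Y_t>0$ with probability $1/2+b_t$.

The firm displays $J_t$ if $J_t\ne\varnothing$ and $Y_t>0$. Otherwise it displays $I_t$.

### B.3. Regret analysis

By (2), the constant part of the coin's probability cancels, and
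$$\mathbb E\,r_t(a_t)=\langle p_t,r_t\rangle+\frac1{8D}\sum_{\sigma\text{ live}}w_\sigma z_{\sigma,t}g_{\sigma,t}.\tag{3}$$
Fix an epoch, and let $F=\sum_\sigma w_\sigma H_\sigma$, summed over its spells. By Lemma 3(ii) and (W1), the last term of (3) sums over the epoch to at least
$$\frac F{16D}-\frac n{8D}.$$

Within one window, (2) gives $\sum_\sigma w_\sigma S_\sigma=0$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the sum of the arms' weights at the end of the window is
$$1+\sum_\sigma w_\sigma(e^{\eta S_\sigma}-1)\le1+2\eta^2\sum_\sigma w_\sigma H_\sigma.$$
The product of these sums over the epoch is at most $e^{2\eta^2F}$. No arm's final normalized weight exceeds one. Hence, for every arm $i$,
$$\sum_{t\in\text{epoch}}\big(r_t(i)-\langle p_t,r_t\rangle\big)\le\frac{\log K}\eta+2\eta F=64D\log K+\frac F{32D}.$$
Since $n\le D^2\log K$, the policy's regret within the epoch is at most
$$65D\log K-\frac F{32D}.\tag{4}$$

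Each closed window contributes at least $D^2/2$ to $F$. A complete epoch therefore has regret at most $-130D\log K$. This offsets the bound $65(2D)\log K$ for its successor. The total regret is at most the sum of the epochs' regrets, so it is nonpositive if there are two or more epochs. With one epoch, it is at most $65D_0\log K=65\sqrt{n\log K}$.

No epoch has regret below $-n$, so a complete epoch satisfies $2^j\le D_0$. On every history, the number of windows is therefore at most
$$m=\lceil N(2+\log_2D_0)\rceil=O\Big(\log K\cdot\log\frac n{\log K}\Big).$$

### B.4. Privacy analysis

We first count the possible sequences $d=(I_t,J_t)_t$. Order the spells of a window by their clocks. Let $X$ be the position of the first spell that lasts for the whole window. By (W1), (W2) and memorylessness, $\Pr(X>k)\le(3/4)^k$. Hence $\mathbb E(8/7)^X\le2$.

Only the first $X$ spells can supply the incumbent, so $d$ has at most $2X+3$ constant runs in the window. The windows are determined by $r$, and their clocks are independent. Since $(8/7)^8>e$, Markov's inequality shows that the $X$'s sum to at most $8(m+\log n)$ with probability at least $1-1/n$.

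In that case, $d$ belongs to the set $\mathcal D$ of sequences with at most $19(m+\log n)$ runs. This set does not depend on $r$, and
$$\log|\mathcal D|=O\big((m+\log n)\log(nK)\big).$$

Now condition on the clocks and selections. Lemma 3(iii) gives $\mathcal R(b)\le2mL$, and $\Phi^{-1}$ is $4$-Lipschitz on $[1/4,3/4]$. Lemma 2 thus applies with $M=32mL^2$. When the $Z_t$ have mean zero, the displays have a law $Q_d$ that depends only on $d$. Consequently,
$$P_r(E)\le\frac2n+ne^M\sum_{d\in\mathcal D}Q_d(E).$$
Let $Q$ be the uniform mixture of the $Q_d$ over $\mathcal D$. The policy is dominated with
$$\Lambda=M+\log n+\log|\mathcal D|=O\big(m(L^2+\log K)\big),$$
where we used $m\ge\log K$. This proves Proposition 1. ∎

### B.5. Long horizons and bandit feedback

Put $n=\lceil280^2\rho^{-2}\log K\rceil$. Proposition 1 and Lemma 1 give a private policy for $n$ rounds with regret at most $70\sqrt{n\log K}$. Its budget has the order stated in Theorem 1, because
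$$\log(n/\log K)=O(\log(1/\rho))\qquad\text{and}\qquad\log^2n=O(\log^2(1/\rho)+\log K).$$

Split the $T\ge n$ visits into $n$ consecutive batches of size $\lfloor T/n\rfloor$ or $\lceil T/n\rceil$, and let $\tau=\lceil T/n\rceil$. Under full feedback, display one recommendation of this policy throughout each batch. Then feed it the batch's total reward vector divided by $\tau$. The budget is unchanged, and the regret is at most $70\tau\sqrt{n\log K}\le\rho T/2$.

Under bandit feedback, we may assume that $T\ge2nK/\rho$. In each batch $B$, assign the $K$ arms to $K$ distinct visits uniformly at random, and display each arm at its assigned visit. Display the recommendation at the other visits. Then feed the policy the $K$ observed rewards, multiplied by $|B|/\tau$.

This vector is an unbiased estimate of the full-feedback input, and it is independent of the current recommendation. The regret is therefore at most $\rho T/2+nK\le\rho T$. Given the assignments, which do not depend on $r$, the displays are a fixed function of a private output on a fixed input. The budget is again unchanged. ∎

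## Appendix C. The lower bound in Theorem 1

It suffices to treat full feedback. We take $\rho_0=2^{-24}$.

### C.1. Information

Suppose that the history is drawn from a distribution indexed by a random variable $\xi$. Under a $\Gamma$-private policy, the conditional and marginal laws of $a$ differ by a factor of at most $e^\Gamma$. The mutual information therefore satisfies
$$I(\xi;a)\le\Gamma\qquad\text{and}\qquad I(\xi;a)\le\Gamma(e^\Gamma-1).\tag{5}$$
The second bound follows from $\mathrm{KL}(P\|Q)\le\sum(P-Q)\log(P/Q)$.

If $\xi$ consists of independent uniform signs, then Pinsker's inequality and independence give
$$\sum_s\mathbb E\big[\mathbb E[\xi_s\mid a]^2\big]\le2\sum_sI(\xi_s;a)\le2I(\xi;a).\tag{6}$$

### C.2. Slowly fading shocks

We use two classical inequalities. Hilbert's inequality (Hardy et al. 1952) states that
$$\sum_{i,j\ge0}\frac{u_iv_j}{i+j+1}\le\pi\|u\|_2\|v\|_2.$$
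Khintchine's inequality (Szarek 1976) states that $\mathbb E|\sum_sc_s\xi_s|\ge\|c\|_2/\sqrt2$ for independent uniform signs.

**Lemma 4.** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be $\sigma$-fields. Let $y_t\in[-1,1]$ be $\mathcal F_t$-measurable, and let $\xi_s$ be signs with $\mathbb E[\xi_s\mid\mathcal F_{s-1}]=0$. Then*
$$\mathbb E\sum_{1\le s\le t\le n}\frac{y_t\xi_s}{t-s+1}\le\pi\sqrt{nV},\qquad\text{where }V=\sum_s\mathbb E\big[\mathbb E[\xi_s\mid\mathcal F_n]^2\big].$$

*Proof.* Write $\partial_kX=\mathbb E[X\mid\mathcal F_k]-\mathbb E[X\mid\mathcal F_{k-1}]$. Since $\mathbb E[\xi_s\mid\mathcal F_t]=\sum_{k=s}^t\partial_k\xi_s$, orthogonality of martingale differences gives
$$\mathbb E[y_t\xi_s]=\sum_{k=s}^t\mathbb E[\partial_ky_t\,\partial_k\xi_s].$$
The quantity to be bounded therefore equals
$$\sum_k\mathbb E\sum_{t\ge k}\sum_{s\le k}\frac{\partial_ky_t\,\partial_k\xi_s}{(t-k)+(k-s)+1}.$$
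Apply Hilbert's inequality for each $k$, and then the Cauchy–Schwarz inequality. The result is at most
$$\pi\Big(\sum_{t,k}\mathbb E(\partial_ky_t)^2\Big)^{1/2}\Big(\sum_{s,k}\mathbb E(\partial_k\xi_s)^2\Big)^{1/2}\le\pi\sqrt{nV}.\qquad∎$$

*The histories.* Fix an integer $J\ge1$, and put $n=2^J$, $d=\lfloor\log_2K\rfloor$ and $\kappa=2^{-2J-1}$. Assume that $T\ge Jdn$. Give each arm $i$ a label $\chi(i)\in\{\pm1\}^d$, using every label at least once.

Divide time into $J$ stages, each stage into $d$ phases, and each phase into $n$ batches of $\tau=\lfloor T/(Jdn)\rfloor$ visits. Each phase has its own independent uniform signs $\xi_1,\dots,\xi_n$. In batch $t$ of phase $k$ of stage $j$, arm $i$ pays
$$\frac12+\kappa2^j\chi_k(i)\,x_t,\qquad\text{where }x_t=\sum_{s\le t}\frac{\xi_s}{t-s+1}.$$
These rewards lie in $[0,1]$ because $|x_t|\le n$. For $1\le j\le J$, let $r^{(j)}$ be the history that follows this rule through stage $j$ and pays $1/2$ on all arms afterward. Put
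$$u=\kappa\tau dJ\sqrt n/4\ \ge\ 2^{-5J/2-4}\,T.\tag{7}$$

**Proposition 2.** *Let $\alpha\ge0$. Suppose that, on every realization of every $r^{(j)}$, a policy satisfies*
$$\mathbb E\sum_tr_t(a_t)-\frac T2\ \ge\ \alpha\Big(\max_i\sum_tr_t(i)-\frac T2-u\Big).$$
*Then, under $r^{(J)}$, the collection $\xi$ of all signs satisfies $I(\xi;a)\ge\alpha^2dJ^3/(512\pi^2)$.*

*Proof.* In one phase, $\sum_tx_t=\sum_sh_{n-s+1}\xi_s$, where $h_i$ is the $i$th harmonic number. We have $h_i\ge J/2$ for $i\ge n/2$, so Khintchine's inequality gives $\mathbb E|\sum_tx_t|\ge J\sqrt n/4$.

Consider an arm whose label matches the signs of these sums in the $d$ phases of stage $j$. Its label is independent of the earlier stages, where its expected excess over $1/2$ per visit is thus zero. The best arm on $r^{(j)}$ therefore earns at least $T/2+2^ju$ in expectation.

Let $V_l$ be the sum of $\mathbb E[\mathbb E[\xi_s\mid a]^2]$ over the signs of stage $l$, computed under $r^{(J)}$. Apply Lemma 4 to phase $k$ of that stage. Take $\mathcal F_t$ to be generated by all displays through batch $t$ of the phase, and take $y_t$ to be the average of $\chi_k$ over the displays in that batch. By Jensen's inequality, conditioning on all of $a$ can only increase $V$. Summing over phases and applying the Cauchy–Schwarz inequality, the policy's expected excess in stage $l$ is at most
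$$\kappa2^l\tau\pi\sqrt{ndV_l}=2^lu\beta_l,\qquad\text{where }\beta_l=\frac{4\pi}J\sqrt{V_l/d}.$$

Through stage $j$, the policy behaves identically on $r^{(j)}$ and $r^{(J)}$. The hypothesis thus gives
$$\sum_{l\le j}2^l\beta_l\ge\alpha(2^j-1)\ge\alpha2^{j-1}.$$
Divide by $2^j$ and sum over $j$ to obtain $2\sum_l\beta_l\ge\alpha J/2$. Hence $\sum_l\beta_l^2\ge\alpha^2J/16$, which means that $\sum_lV_l\ge\alpha^2dJ^3/(256\pi^2)$. Now apply (6). ∎

For Theorem 1, take $J=\lfloor\frac13\log_2(1/\rho)\rfloor$. The horizon condition implies $T\ge Jdn$, and (7) gives $u\ge\rho^{5/6}T/16\ge\rho T$. A policy with regret at most $\rho T$ satisfies Proposition 2 with $\alpha=1$. By (5),
$$\Gamma=\Omega\big(\log K\log^3(1/\rho)\big).\tag{8}$$

### C.3. Shrinking sets of good arms

For $K<2^{18}$, the bound (8) already has the required order. Otherwise, put
$$d=\lfloor\tfrac16\log_2K\rfloor\ge3,\qquad J=\lfloor\log_{200}(1/\rho)\rfloor.$$
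Divide time into $J$ stages, each with $d$ batches of $\tau=\lfloor T/(Jd)\rfloor\ge1$ visits.

All arms are alive at the start of a stage. Just before each batch, each live arm survives independently with probability $1/8$. In stage $j$, live arms pay $A_j=100^{j-J}$ and dead arms pay zero. Leftover visits pay zero.

Some arm survives a whole stage with probability at least $1-e^{-\sqrt K}\ge0.99$. Consider the history in which all rewards after stage $j$ are replaced by zero. On this history, the best arm earns at least $0.99A_j\tau d$ in expectation, and the policy earns at most $A_j\tau d/99$ before stage $j$. Also,
$$\rho T\le200^{-J}\cdot2J\tau d\le0.01A_1\tau d.$$
A policy with regret at most $\rho T$ must therefore display a live arm at an expected fraction of at least $0.9$ of the visits in stage $j$. The same is true on the untruncated history.

Choose one visit uniformly from each batch, and let $a_{j,k}$ be the arm displayed at the chosen visit in batch $k$ of stage $j$. Call $(j,k)$ a *discovery* if $a_{j,k}$ is alive in that batch and differs from $a_{j,1},\dots,a_{j,k-1}$.

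For $k'<k$, the arm $a_{j,k'}$ is alive in batch $k$ with probability at most $8^{k'-k}$. These bounds sum to at most $1/7$. Each stage thus has at least $(0.9-1/7)d\ge3d/4$ discoveries in expectation.

Let $W$ be the sum of $k$ over all discoveries $(j,k)$. A stage with $x$ discoveries contributes at least $x^2/2$, so Jensen's inequality gives $\mathbb EW\ge Jd^2/4$.

Let $\mathbb E'$ denote expectation when the sampled arms and the survival data are independent, with the same marginals as before. Given the sampled arms, the possible discoveries in a stage concern distinct arms. They are then independent events of probabilities $8^{-k}$, and
$$\mathbb E'e^W\le\Big(\prod_{k\ge1}\big(1+(e/8)^k\big)\Big)^J\le e^J.$$
By the Donsker–Varadhan inequality, the mutual information between the sampled arms and the survival data is at least $\mathbb EW-\log\mathbb E'e^W$. Data processing and (5) give
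$$\Gamma\ge J(d^2/4-1)\ge Jd^2/8=\Omega\big(\log^2K\log(1/\rho)\big).$$
Together with (8), this completes the proof of Theorem 1. ∎

## Appendix D. Proof of Theorem 2

### D.1. The lower bound

Suppose that a $\Gamma$-private policy has regret below $R=K^{1/3}T^{2/3}/70$ on every history. When rewards are random, its expected shortfall from the arm with the highest mean is then at most $R$.

Draw independent uniform signs $\xi_1,\dots,\xi_{K-1}$. Arm $i<K$ has independent Bernoulli$(1/2)$ rewards if $\xi_i=1$, and zero rewards otherwise. Arm $K$ always has Bernoulli$(1/2)$ rewards. Put $m=\lceil(T/K)^{2/3}\rceil$ and $\Delta=1/(6\sqrt m)$. Let $X_i$ indicate that arm $i$ is displayed at least $m$ times.

Fix $\xi$ with $\xi_i=1$, and suppose that $\Pr(X_i=0\mid\xi)>1/2$. Raise the mean of arm $i$ to $1/2+\Delta$. The event $\{X_i=0\}$ depends on that arm only through its first $m$ observations, and each has relative entropy at most $4\Delta^2$. By Pinsker's inequality, the probability of the event changes by at most $\sqrt{2m}\,\Delta<1/4$. Since $m-1\le T/2$, the expected shortfall in the new instance is at least
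$$\frac{\Delta T}8\ge\frac{K^{1/3}T^{2/3}}{48\sqrt2}>R,$$
a contradiction. Hence $\Pr(X_i=1,\ \xi_i=1)\ge1/4$.

Each display of a zero arm costs $1/2$ in expectation, so
$$\sum_i\Pr(X_i=1,\ \xi_i=-1)\le\frac{2R}m\le\frac K{35}\le\frac{K-1}8.$$
Combining these bounds with the Cauchy–Schwarz inequality, (5) and (6),
$$\frac{K-1}8\le\sum_i\mathbb E[\xi_iX_i]\le\sqrt{2(K-1)\Gamma}.$$
Thus $\Gamma\ge(K-1)/128$. ∎

### D.2. A planner with small roughness

Use the tree of Appendix A.2 with $n=T$. Let $\Omega$ be the set of distributions on arms whose entries are all at least $1/(KT)$. The Bregman divergence of the log-barrier is
$$\mathrm{Br}(u,p)=\sum_i\Big(\frac{u_i}{p_i}-1-\log\frac{u_i}{p_i}\Big).$$
Let $q_0$ be uniform. For $u,p\in\Omega$,
$$\mathrm{Br}(u,q_0)\le KL,\qquad\|\log u-\log p\|^2\le4L\,\mathrm{Br}(u,p).\tag{9}$$
The second bound uses $e^x-1-x\ge x^2/(2+|x|)$ and $\log(KT)\le2L$.

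Fix $h>0$, and put $h_\ell=h(1+(\ell+1)/L)$ for $-1\le\ell<L$. Given nonnegative loss vectors $\hat x_t$ for $0\le t<2^L$, define, for $1\le t<2^L$,
$$q_t=\arg\min_{u\in\Omega}\ \big\{\langle u,\hat x([t^-,t))\rangle+h_{v(t)}\mathrm{Br}(u,q_{t^-})\big\}.\tag{10}$$

**Lemma 5.** *For every $u\in\Omega$,*
$$\sum_t\langle q_t-u,\hat x_t\rangle+\frac hL\sum_{t\ge1}\mathrm{Br}(q_t,q_{t^-})\le2hKL+\frac1{2h}\sum_{t,i}q_t(i)^2\hat x_t(i)^2.$$

*Proof.* For a block $B$ of level $\ell$ that starts at $s$, put
$$f(B)=\min_{u\in\Omega}\big\{\langle u,\hat x(B)\rangle+h_{\ell-1}\mathrm{Br}(u,q_s)\big\}.$$
For $\ell\ge1$, let $B'$ and $B''$ be the first and second halves of $B$, and let $t$ be the first element of $B''$. Then $t^-=s$ and $v(t)=\ell-1$. The first-order condition for (10) gives, for all $u\in\Omega$,
$$\langle u,\hat x(B')\rangle+h_{\ell-1}\mathrm{Br}(u,q_s)\ge\langle q_t,\hat x(B')\rangle+h_{\ell-1}\mathrm{Br}(q_t,q_s)+h_{\ell-1}\mathrm{Br}(u,q_t).$$
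Add $\langle u,\hat x(B'')\rangle$ to both sides, use $h_{\ell-1}=h_{\ell-2}+h/L$, and minimize over $u$. This yields
$$f(B)\ge f(B')+f(B'')+\frac hL\mathrm{Br}(q_t,q_{t^-}).$$

For a single visit, minimizing over the whole positive orthant gives
$$f(\{t\})\ge\sum_ih\log\Big(1+\frac{q_t(i)\hat x_t(i)}h\Big)\ge\langle q_t,\hat x_t\rangle-\frac1{2h}\sum_iq_t(i)^2\hat x_t(i)^2.$$
At the top, (9) gives $f([0,2^L))\le\sum_t\langle u,\hat x_t\rangle+2hKL$. Every $t\ge1$ is the midpoint of exactly one block, so summing over the blocks proves the lemma. ∎

The planner is fed vectors $\hat x_t\ge0$ that have at most one nonzero entry and satisfy $p_t(i)\hat x_t(i)\le2$, where $p_t$ is its current distribution. In epoch $j$, it runs (10) with $h=2^j\sqrt{T/(KL)}$, treats all losses outside the epoch as zero, and sets $p_t=q_t$. The epoch is complete at the first $t$ for which
$$\sum_{1\le s\le t}\mathrm{Br}(q_s,q_{s^-})>12KL^2.$$
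This is known before visit $t$, which becomes the first visit of the next epoch.

By Lemma 5, the regret of an epoch against $u\in\Omega$ is at most $2hKL+2T/h\le4hKL$. For a complete epoch it is at most $-8hKL$, which offsets the bound for its successor. Therefore, always,
$$\sum_t\langle p_t-u,\hat x_t\rangle\le4\sqrt{KTL}.\tag{11}$$

No epoch has regret below $-2KT^2$, so there are $O(L)$ epochs. By (9), the edges within one epoch contribute at most $48KL^3$ to $\mathcal R(\log p)$. At most $L$ edges cross each boundary between epochs, and each contributes at most $4KL^2$. Hence, always,
$$\mathcal R(\log p)=O(KL^4).\tag{12}$$

### D.3. The displays

Put $\nu=1/(100L)$. For $t\ge1$, draw two independent vectors
$$Z_t,\ Z'_t\sim N(\log p_t-\log p_{t^-},\nu^2I).$$
Define, coordinatewise,
$$U_t=\frac1K\exp\Big(\sum_{s\in\text{chain of }t}Z_s-\frac{k_t\nu^2}2\Big),$$
and define $U'_t$ from the $Z'_s$ in the same way. The ratios $U_t(i)/p_t(i)$ and $U'_t(i)/p_t(i)$ are lognormal with mean one, and they depend only on the centered Gaussian noise. Put
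$$\tilde p_t=U_t+\big(1-\|U_t\|_1\big)\frac{U'_t}{\|U'_t\|_1}.$$
The entries of $\tilde p_t$ sum to one. The firm draws $a_t$ from $\tilde p_t$ if they are nonnegative, and uniformly otherwise.

Call a visit *regular* if all $2K$ ratios lie in $[0.9,1.1]$. Then $\tilde p_t\ge p_t/2$. The logarithm of each ratio has variance at most $10^{-4}/L$. By the Gaussian tail bound and a union bound, all visits are regular except with probability at most $T^{-2}$.

Let $x_t=\mathbf 1-r_t$ be the true losses, and let $e_i$ be the $i$th unit vector. At a regular visit, the planner is fed
$$\hat x_t=\frac{2x_t(a_t)}{p_t(a_t)}\,e_{a_t}\qquad\text{with probability}\quad\frac{p_t(a_t)}{2\tilde p_t(a_t)}.$$
In all other cases it is fed zero.

*Regret.* At a regular visit, given the noise and the past, the planner receives $2x_t(i)e_i/p_t(i)$ with probability $p_t(i)/2$ for each $i$, and zero otherwise. This law does not depend on the noise.

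Consider an ideal planner that is fed according to this law at every visit, independently of the noise. Given any noise for which all visits are regular, the real and ideal planners have the same law.

The ideal planner's inputs are unbiased. Apply (11) with $u=(1-1/T)e_{i^*}+q_0/T$, where $i^*$ is a best arm. This gives
$$\mathbb E\sum_t\langle p_t-e_{i^*},x_t\rangle\le4\sqrt{KTL}+1.$$
For the ideal planner, $1-\|U_t\|_1$ has mean zero and is independent of $U'_t$, given $p_t$. Thus $\mathbb E[\tilde p_t\mid p_t]=p_t$.

Moreover, $|\langle\tilde p_t,x_t\rangle|\le2\|U_t\|_1+1$, which has $L^2$ norm at most $5$. By the Cauchy–Schwarz inequality, restricting $\mathbb E\sum_t\langle\tilde p_t,x_t\rangle$ to the event that all visits are regular changes it by at most $5$. On the complementary event, the real policy loses at most $T$. Its regret is therefore at most $4\sqrt{KTL}+7$.

*Privacy.* By (12), Lemma 2 applies with $M=2\nu^{-2}\cdot O(KL^4)=O(KL^6)$. Each display is drawn from a fixed function of the Gaussian vectors. When these have mean zero, the law of the displays does not depend on $r$. The policy is thus $O(KL^6)$-dominated, and Lemma 1 completes the proof. ∎

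## Appendix E. Proof of Theorem 3

### E.1. The policy

Use the tree with $n=T$, and write $x_t=r_t(1)-r_t(2)$. Independently at each visit, with probability $1/2$, the firm explores by displaying a uniformly random arm. Put $g_t=r_t(1)$ if it explores arm 1, $g_t=-r_t(2)$ if it explores arm 2, and $g_t=0$ otherwise. Then $\mathbb Eg_t=x_t/4$.

Divide time into consecutive spells $j=0,1,\dots$ for this sequence $g$. Spell $j$ has $D_j=2^{j+1}\sqrt T$, and it ends when its energy first reaches $D_j^2$. During that spell, put $b_t=z_t/(4D_j)$. The energy never exceeds $T^2$, so there are at most $L$ spells. Lemma 3(iii) gives $\mathcal R(b)\le2L^2$.

Let $J$ be the index of the last spell. By Lemma 3(ii), each spell $j<J$ contributes at least $3D_j/32$ to $\sum_tb_tg_t$, and the last spell contributes at least $-D_0/32$. By Lemma 3(i), $|\sum_tg_t|\le6D_J$. Hence
$$\sum_tb_tg_t\ge\frac3{32}(D_J-D_0)-\frac{D_0}{32}\ge\frac1{64}\Big|\sum_tg_t\Big|-\frac{\sqrt T}4.\tag{13}$$

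Condition on the exploration choices, which determine $b$. Put
$$\kappa=\tanh(\Gamma/2),\qquad\theta_t=\operatorname{arsinh}\frac{b_t}{2L^{3/2}},\qquad\mu_t=\sqrt L\,(\theta_t-\theta_{t^-}).$$
Since $\operatorname{arsinh}$ is $1$-Lipschitz, $\|\mu\|^2\le1$. Draw $Z=(Z_1,\dots,Z_{T-1})$ with density
$$1+\kappa\,e^{(\|\mu\|^2-1)/2}\sin\langle\mu,Z\rangle\tag{14}$$
relative to the standard Gaussian distribution. The marginal density of $(Z_1,\dots,Z_t)$ has the same form, with $\mu$ replaced by $(\mu_1,\dots,\mu_t)$. Because $\mu_t$ is known before visit $t$, the firm can draw the coordinates online.

Let $Y_t$ be $L^{-1/2}$ times the sum of the $Z$'s over the chain of $t$, plus independent $N(0,1-k_t/L)$ noise. When it does not explore, the firm displays arm 1 with probability $(1+\sin Y_t)/2$.

*Privacy.* The density (14) lies in $[1-\kappa,1+\kappa]$ for every history, and $(1+\kappa)/(1-\kappa)=e^\Gamma$. The displays depend only on $Z$ and on randomness that is independent of $r$. The policy is therefore $\Gamma$-private.

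*Gain.* Under the standard Gaussian distribution, $Y_t$ and $\langle\mu,Z\rangle$ have variances $1$ and $\|\mu\|^2$, and covariance $\theta_t$. The product of their sines has mean $e^{-(1+\|\mu\|^2)/2}\sinh\theta_t$. Under (14), it follows that
$$\mathbb E\sin Y_t=\frac\kappa e\sinh\theta_t=\frac{\kappa b_t}{2eL^{3/2}}.$$
The variable $b_t$ is independent of the exploration choice at visit $t$, and exploration visits have zero expected gain. Thus
$$G(r)=\frac\kappa{2eL^{3/2}}\sum_t\frac{x_t}4\,\mathbb Eb_t=\frac\kappa{2eL^{3/2}}\,\mathbb E\sum_tb_tg_t.$$
Finally, $\mathbb E|\sum_tg_t|\ge G^*(r)/2$. By (13), the policy secures the share $\kappa/(256eL^{3/2})=\Omega(\Gamma/\log^{3/2}T)$.

### E.2. The matching bound

Use the histories of Appendix C.2 with $d=1$ and $J=\lfloor\frac16\log_2T\rfloor$. On these histories, random assignment earns exactly $T/2$. For large $T$, (7) gives $u\ge T^{7/12}/16\ge32\sqrt T$.

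A policy that secures the share $\alpha$ therefore satisfies the hypothesis of Proposition 2. Since $\Gamma\le1$, (5) gives
$$\frac{\alpha^2J^3}{512\pi^2}\le I(\xi;a)\le2\Gamma^2.$$
Hence $\alpha\le32\pi\Gamma/J^{3/2}=O(\Gamma/\log^{3/2}T)$. ∎
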